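# Which Sets of Densities Allow Asymptotically Optimal Selection Between a Special Estimate and the Kernel Estimate?

Claude

*Autonomous unpublished manuscript*

**Summary.** Given a class $T$ of densities and an estimate designed for it, we look for a single estimate whose expected $L_1$ error is asymptotic to that of the special estimate on $T$ and to that of the kernel estimate elsewhere. Devroye (1989) obtained one when $T$ is closed and the kernel estimate converges uniformly on $T$. We determine all classes for which this can be done for every regular special estimate. They are the sets that are $G_\delta$ for the $L_1$ distance and $F_\sigma$ for the Le Cam–Schwartz topology. On such a class, one data-dependent threshold serves all special estimates, even if membership of $T$ cannot be consistently tested. If the special estimate has some rate of convergence on $T$, or beats the kernel estimate there by a factor larger than two, the criterion reduces to $T$ being $F_\sigma$ and $G_\delta$ in $L_1$. The factor two cannot be lowered.

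*AMS subject classifications:* 62G07, 62G20, 54H05.

*Key words:* Density estimation, kernel estimate, asymptotic optimality, model selection, Baire category.

## 1. Problem statement

A statistician who suspects that the unknown density $f$ lies in a target class $T$ has two estimates at hand: a special estimate $t_n$, built for $T$, and the kernel estimate $g_n$, which is always consistent. Devroye (1989) proposed to keep $t_n$ when $g_n$ falls in an $L_1$ ball around it, the *halo*, and to use $g_n$ otherwise. By his main result (his Theorem 2), this rule asymptotically has the risk of $t_n$ on $T$ and the risk of $g_n$ off $T$, with leading constant one in both cases.

That theorem requires $T$ to be closed and $g_n$ to converge uniformly on $T$. It also requires the error of $t_n$ to stay, with high probability, below a known sequence tending to zero. Large classes, such as the normal scale mixtures or an $L_1$ ball, are thereby excluded. We replace the conditions on $T$ by one that is necessary and sufficient, and we require no rate from either estimate.

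Other methods do not settle this question. Scheffé selection (Devroye and Lugosi, 2001, Chapter 6) needs no target class, but loses a factor three and an additive term of order $n^{-1/2}$. Bousquet, Kane and Moran (2019) showed that three is optimal for selection, and that two is optimal when any density may be returned. The aggregation bounds of Yang (2000) and of Rigollet and Tsybakov (2007) concern the Kullback–Leibler and $L_2$ losses. The likelihood weights of Olkin and Spiegelman (1987) and of Mazo and Portier (2021) concern parametric classes.

The most general route available so far is to test whether $f\in T$ and to act on the outcome. Consistent tests have been studied by Le Cam and Schwartz (1960), Dembo and Peres (1994), Devroye and Lugosi (2002), Ermakov (2017) and Boeken, Skapinakis, Genin and Mooij (2026). Their existence requires, roughly, that both $T$ and its complement be $F_\sigma$ in a weak topology. We find that estimation demands strictly less: the complement need only be $F_\sigma$ in the norm topology. The reason is that a wrong decision is harmless when the two estimates are much closer to each other than to $f$.

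Theorem 1 gives the characterization. Its necessity half applies to estimates of any form, not only to halo rules. Theorem 2 treats good special estimates and contains Devroye's theorem. Section 4 shows that the constant in Theorem 2 is sharp, and exhibits a class that satisfies our condition but cannot be tested. The results are asymptotic, and we make no claim about ease of computation.

## 2. Definitions

Let $\mathcal D$ be the set of densities on $\mathbb R^d$, with the $L_1$ norm $\|\cdot\|$. It is a complete separable metric space, and unqualified topological terms refer to this metric. An $F_\sigma$ is a countable union of closed sets, and a $G_\delta$ is the complement of an $F_\sigma$. We write $B(c,r)$ for the closed ball in $\mathcal D$, and set $\operatorname{dist}(g,\emptyset)=\infty$. The target class $T\subseteq\mathcal D$ is nonempty.

The observations $X_1,X_2,\dots$ are iid with density $f$. An **estimate** is a sequence of jointly measurable functions $f_n(x;X_1,\dots,X_n)$ with $\|f_n\|$ bounded by a constant. Its risk is $R(f_n,f)=\mathsf E_f\|f_n-f\|$.

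The kernel estimate is $g_n(x)=n^{-1}\sum_i K_h(x-X_i)$, where $K_h(x)=h^{-d}K(x/h)$, $\int K=1$ and $\|K\|<\infty$. The smoothing factor is deterministic, with $h\to0$ and $nh^d\to\infty$. We use three facts.

**(K1)** For every $f$, $R(g_n,f)\to0$, and $\mathsf P_f(\|g_n-f\|>\delta)$ is exponentially small in $n$ for every $\delta>0$ (Devroye and Lugosi, 2001, Chapter 9; Devroye, 1988).

**(K2)** $R(g_n,f)\to0$ uniformly on compact sets. Indeed, a maximal coupling of the observations gives $|R(g_n,f)-R(g_n,u)|\le(1+\|K\|)\|f-u\|$.

**(K3)** $\liminf\sqrt n\,R(g_n,f)>0$ for every $f$. To see this, take a half-space $H$ of probability $p\in(0,1)$, so that $\|g_n-f\|\ge|\int_Hg_n-p|$. The integral is an average of $n$ iid variables, bounded by $\|K\|$, whose variance tends to $p(1-p)$. Now apply the central limit theorem.

A **radius** is a statistic $q_n=q_n(X_1,\dots,X_n)\in[0,\infty]$. The corresponding **halo estimate** is
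$$f_n=\begin{cases}t_n&\text{if }\|t_n-g_n\|<q_n,\\ g_n&\text{otherwise.}\end{cases}$$

Since $t_n$ may have zero risk, we allow a remainder. Fix any sequence $\varepsilon_n=e^{-\ell_n}$ with $\log(n+1)\le\ell_n=o(n)$. All results hold for every such choice, and $\varepsilon_n=o(R(g_n,f))$ by (K3). Terms $o(\cdot)$ and $O(\cdot)$ may depend on $f$ unless stated otherwise. An estimate $f_n$ is **asymptotically optimal** for $t_n$ if
$$R(f_n,f)=(1+o(1))R(t_n,f)+O(\varepsilon_n)\quad(f\in T),$$
$$R(f_n,f)\sim R(g_n,f)\quad(f\notin T).$$
When $\varepsilon_n=o(R(t_n,f))$ on $T$, this is exactly Devroye's definition.

We call $t_n$ **regular** if
$$\mathsf P_f(\|t_n-f\|>\delta)=o(R(t_n,f))+O(\varepsilon_n)\qquad\text{for all }f\in T,\ \delta>0.$$
This implies consistency on $T$, but no rate. It holds, for example, if $\mathsf E_f\|t_n-f\|^2=o(R(t_n,f))$ on $T$.

The **sampling topology** of Le Cam and Schwartz (1960) is the coarsest topology on $\mathcal D$ in which $f\mapsto\mathsf E_f\varphi$ is continuous for every $m$ and every bounded Borel statistic $\varphi(X_1,\dots,X_m)$. We mark it by the prefix "s-". Since
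$$|\mathsf E_f\varphi-\mathsf E_u\varphi|\le m\sup|\varphi|\;\|f-u\|,\tag{1}$$
s-closed sets are closed. By (1), $R(f_n,f)$ is also continuous in $f$ for each $n$. The word **weak** refers to convergence in distribution within $\mathcal D$. Weakly closed sets are s-closed. Closed balls are weakly closed, because the norm is a supremum of integrals against bounded continuous functions.

## 3. The main theorems

We begin with three tools. The first belongs to the testing literature cited above, and we claim no novelty for it. See Ermakov (2017) and Boeken et al. (2026) for related uses of blocks of data, and Ramdas (2026) for a similar Lindelöf argument.

**Lemma 1. Tests.** *If $F$ is s-closed, there are statistics $\psi_n(X_1,\dots,X_n)\in\{0,1\}$ such that $\sup_{f\in F}\mathsf P_f(\psi_n=0)=O(\varepsilon_n)$, and $\mathsf P_f(\psi_n=1)=O(\varepsilon_n)$ for each $f\notin F$.*

**Proof.** The complement of $F$ is a union of basic s-open sets. These are open in a separable metric space, so countably many suffice. List the statistics that define them as $\varphi_1,\varphi_2,\dots$. By rescaling and inserting constants, we may assume that $0\le\varphi_i\le1$ and that $\varphi_i$ uses at most $i$ observations. Each $f\notin F$ then has an integer $I$ and an $\eta>0$ such that
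$$\max_{i\le I}|\mathsf E_u\varphi_i-\mathsf E_f\varphi_i|\ge\eta\quad\text{for all }u\in F.$$

Let $m=\lceil(n/\ell_n)^{1/4}\rceil$ and $N=\lfloor n/m\rfloor$. For $i\le m$, let $\hat\varphi_i$ be the average of $\varphi_i$ over $N$ disjoint blocks of size $m$. Put $\psi_n=1$ if some $u\in F$ satisfies $\max_{i\le m}|\hat\varphi_i-\mathsf E_u\varphi_i|<1/m$. This is an open condition on the averages, so $\psi_n$ is measurable.

By Hoeffding's inequality, $\max_{i\le m}|\hat\varphi_i-\mathsf E_f\varphi_i|<1/m$ except with probability at most $2me^{-2N/m^2}$. This bound is $O(\varepsilon_n)$, since $N/m^2\sim m\ell_n$ and $m\to\infty$. Outside the exceptional event, $\psi_n=1$ if $f\in F$. If $f\notin F$, then $\psi_n=0$ there as soon as $m\ge\max(I,2/\eta)$. ■

**Lemma 2. Baire's argument.** *Let $u_n$ be continuous real functions on a nonempty closed set $P$. Suppose that $u_n(f)$ is eventually positive for each $f\in P\cap T$ and eventually negative for each $f\in P\setminus T$. Then $P\cap T$ and $P\setminus T$ are $F_\sigma$ sets, and they are not both dense in $P$.*

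**Proof.** The two sets equal $\bigcup_N\bigcap_{n\ge N}\{u_n\ge0\}$ and $\bigcup_N\bigcap_{n\ge N}\{u_n\le0\}$. By Baire's theorem, one of these closed intersections has an interior point in $P$. ■

**Lemma 3. Changing the topology.** *Let $T$ be an $F_\sigma$, and let $w_n$ be s-continuous real functions on $\mathcal D$. Suppose that $w_n(f)\to0$ for each $f\notin T$, and that $R(g_n,f)\le w_n(f)$ eventually for each $f\in T$. Then $T$ is an s-$F_\sigma$.*

**Proof.** Write $T=\bigcup F_k$ with $F_k$ closed and nonempty. The sets
$$H_{k,N}=\{f:\ \mathsf E_f\operatorname{dist}(g_n,F_k)\le w_n(f)\text{ for all }n\ge N\}$$
are s-closed and cover $T$. A density $f\in H_{k,N}\setminus T$ would satisfy $\operatorname{dist}(f,F_k)\le R(g_n,f)+w_n(f)\to0$, which is impossible. ■

**Theorem 1. Asymptotic optimality.** *For any target class $T$, the following are equivalent.*

A. *$T$ is a $G_\delta$ and an s-$F_\sigma$.*

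B. *There is a radius such that, for every estimate $t_n$, the halo estimate satisfies*
$$R(f_n,f)\le R(t_n,f)+O(\varepsilon_n)\quad(f\in T),\qquad R(f_n,f)\sim R(g_n,f)\quad(f\notin T),$$
*and is asymptotically optimal whenever $t_n$ is regular.*

C. *For every regular $t_n$ with values in $T$, some estimate, of whatever form, is asymptotically optimal.*

D. *There is a radius such that, for every estimate $t_n$, the halo estimate satisfies $R(f_n,f)\le R(t_n,f)+o(R(g_n,f))$ on $T$ and $R(f_n,f)\le(1+o(1))R(g_n,f)$ off $T$.*

**The conditions of Theorem 1.** The equivalence of B and C says that no method handles more classes than the halo method with a data-dependent radius. Statement C uses the two-sided definition of optimality. Statement D shows that, for halo rules, the criterion is unchanged if only upper bounds are requested.

Condition A holds for the following classes.

* Every weakly closed class, and every closed convex class (which is s-closed by the Hahn–Banach theorem). This covers the densities on $[0,1]$ bounded by 2, the symmetric densities, and closed $L_1$ and Hellinger balls.
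* Every open class, since it is a countable union of closed balls.
* Every class with a consistent test $\psi_n$ against its complement. Indeed, $T=\bigcup_N\bigcap_{n\ge N}\{f:\mathsf E_f\psi_n\ge1/2\}$, and the complement has the same form with $\le$.

If each member of $T$ is in $L_p$ for some $p>1$, which may depend on the member, then A has a more familiar form: *$T$ is a $G_\delta$ in $L_1$ and an $F_\sigma$ for weak convergence.* The argument is that of Dembo and Peres (1994). The sets $\{f:\int f^{1+1/m}\le m\}$ are weakly closed and cover $T$. On each of them weak convergence implies s-convergence, since the product densities converge in distribution and are bounded in $L_{1+1/m}$. Hence their intersections with s-closed sets are weakly closed.

**Proof of Theorem 1.** Clearly B implies C and D. That C implies A is proved in the appendix.

*A implies B.* Write $T=\bigcup F_k$ with $F_k$ s-closed, and $\mathcal D\setminus T=\bigcup G_k$ with $G_1\subseteq G_2\subseteq\cdots$ closed. Let $\kappa$ be the least $k$ for which the test of Lemma 1 for $F_k$ equals one at sample size $n$. Define
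$$q_n=\frac{\min\{1,\operatorname{dist}(g_n,G_\kappa)\}}{\kappa},$$
with $q_n=0$ and $\kappa=\infty$ if there is no such $k$.

Let $f\in F_k$, and put $\delta=\min\{1,\operatorname{dist}(f,G_k)\}/(4k)>0$. Except with probability $O(\varepsilon_n)$, we have $\kappa\le k$ and $\|g_n-f\|<\delta$, and therefore $q_n\ge2\delta$. If $t_n$ is rejected on this event, then
$$\|t_n-f\|>\delta>\|g_n-f\|=\|f_n-f\|.$$
With $M$ a bound for $\|t_n-f\|$, it follows that
$$-M\,\mathsf P_f(\|t_n-f\|>\delta)-O(\varepsilon_n)\le R(f_n,f)-R(t_n,f)\le O(\varepsilon_n).$$
This proves both assertions on $T$.

Now let $f\in G_j$, and fix any $k\ge j$. Since $f$ belongs to none of $F_1,\dots,F_k$, we have $\mathsf P_f(\kappa\le k)=O(\varepsilon_n)$. If $k<\kappa<\infty$, then $f\in G_\kappa$. Hence $q_n\le\|g_n-f\|/k$ whenever $\kappa>k$. As $\|f_n-g_n\|\le q_n\le1$ always,
$$|R(f_n,f)-R(g_n,f)|\le\mathsf E_fq_n\le R(g_n,f)/k+O(\varepsilon_n).$$
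Since $k$ is arbitrary, (K3) gives $R(f_n,f)\sim R(g_n,f)$.

*D implies A.* Put $q_n'=\min(q_n,2+\|K\|)$. For a fixed $f\notin T$, apply D to $t_n=g_n+\frac12q_n'e$, where $e=(g_n-f)/\|g_n-f\|$, or $e=f$ if $g_n=f$. Then $f_n=t_n$ and $\|f_n-f\|=\|g_n-f\|+q'_n/2$. Thus $\mathsf E_fq_n'=o(R(g_n,f))$.

For a fixed $f\in T$, apply D to $t_n\equiv f$. This gives
$$\mathsf E_f\big(\|g_n-f\|\,I_{\|g_n-f\|\ge q_n}\big)=o(R(g_n,f)).$$
On the complementary event, $q_n'\ge\|g_n-f\|$. Thus $\mathsf E_fq_n'\ge(1-o(1))R(g_n,f)$.

Let $w_n(f)=2\mathsf E_fq_n'$. Lemma 2, applied to $w_n(f)-R(g_n,f)$ on $\mathcal D$, shows that $T$ is an $F_\sigma$ and a $G_\delta$. Lemma 3 shows that it is an s-$F_\sigma$. ■

When a good estimate for $T$ exists, the sampling topology disappears from the criterion.

**Theorem 2. Good special estimates.** *Suppose that an estimate $t_n$ and numbers $0\le a_n\to0$ satisfy, for each $f\in T$,*
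$$R(t_n,f)\le c(f)\,R(g_n,f)+O(a_n)\quad\text{for all large }n,\qquad c(f)<\tfrac12 .\tag{2}$$

A. *The statements of Theorem 1 hold if and only if $T$ is an $F_\sigma$ and a $G_\delta$ in $L_1$.*

B. *If $t_n$ is regular and (2) holds with $a_n=0$, the same condition is necessary and sufficient for the existence of an asymptotically optimal estimate for this particular $t_n$.*

To recover Devroye's Theorem 2, let $a_n\to0$ be his deterministic radius. His condition (iii) implies that
$$e^{-na_n^2}+\mathsf P_f(\|t_n-f\|>a_n)=o(R(t_n,f))\qquad(f\in T).$$
So $t_n$ is regular and $R(t_n,f)=O(a_n)$. The choice $\ell_n=\max\{\log(n+1),na_n^2\}$ makes the remainder negligible. His class is closed, so part A gives his conclusion, for a data-dependent radius. His assumption that $g_n$ converges uniformly on $T$ is not used.

**Proof of Theorem 2.** The necessity in part A is clear. For the sufficiency we use the statistic behind Scheffé selection. Let $\sigma=\operatorname{sign}(t_n-g_n)$ and $W_n=\int\sigma\,(f-g_n)$. Then $|W_n|\le\|g_n-f\|$, and
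$$W_n=\|t_n-g_n\|+\int\sigma\,(f-t_n)\ge\|g_n-f\|-2\|t_n-f\|.$$
Moreover $\mathsf E_fW_n=\mathsf E_f\{\sigma(X_{n+1})-\int\sigma g_n\}$ is s-continuous in $f$. Hence so is $w_n(f)=(|\mathsf E_fW_n|+a_n)^{1/2}$, which tends to zero for every $f$. For $f\in T$, (2) gives
$$(1-2c(f))R(g_n,f)\le\mathsf E_fW_n+O(a_n)=O(w_n(f)^2).$$
Thus $R(g_n,f)\le w_n(f)$ eventually, and Lemma 3 applies.

The sufficiency in part B follows from part A. For the necessity, apply Lemma 2 to $3R(g_n,f)-4R(f_n,f)$ on $\mathcal D$. ■

The same device removes the uniform convergence of $g_n$ from Devroye's theorem on minimax optimality (his Theorem 3), for closed classes. Related conditions for testability appear in Devroye and Lugosi (2002).

**Theorem 3. Preserving minimaxity.** *Let $T$ be s-closed. This holds if $T$ is closed and some estimate converges uniformly on $T$. Then there is a radius for which*
$$\sup_{f\in T}|R(f_n,f)-R(t_n,f)|=O(\varepsilon_n),\qquad R(f_n,f)=R(g_n,f)+O(\varepsilon_n)\quad(f\notin T).$$
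*Here $t_n$ is arbitrary, and $g_n$ may be replaced by any estimate.*

**Proof.** Apply Lemma 1 to $T$. Take $q_n=\infty$ if $\psi_n=1$, and $q_n=0$ otherwise. This gives both formulas.

Next let $T$ be closed, and let $a_n=\sup_{f\in T}R(e_n,f)\to0$ for an estimate $e_n$. Put $\sigma=\operatorname{sign}(e_n-g_n)$, with $g_n$ the kernel estimate. The set
$$H=\Big\{f:\ \mathsf E_f\operatorname{dist}(e_n,T)\le a_n\text{ and }\mathsf E_f\int\sigma\,(e_n-f)\le a_n\text{ for all }n\Big\}$$
is s-closed and contains $T$. Since $\int\sigma(e_n-f)\ge\|e_n-f\|-2\|g_n-f\|$, every $f\in H$ satisfies $\operatorname{dist}(f,T)\le2a_n+2R(g_n,f)\to0$. So $H=T$. ■

## 4. Example: The factor two, and estimation without testing

**Theorem 4.** *Let $d=1$, and let $K$ be a density supported in $[-1,1]$.*

A. *There are a closed class $T$ and a regular $t_n$ with values in $T$ such that*
$$\limsup_{n\to\infty}\frac{R(t_n,f)}{R(g_n,f)}\le\frac12\quad\text{for all }f\in T,$$
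*while every estimate $f_n$ that is consistent off $T$ satisfies*
$$\limsup_{n\to\infty}\frac{R(f_n,f)}{R(t_n,f)+n^{-1/2}}\ge2\quad\text{for some }f\in T.$$

B. *There is a countable class $V$ that satisfies the statements of Theorem 1 and has no consistent test against its complement.*

Thus the strict inequality in (2) is sharp, even if only upper bounds on the risk are wanted. The construction uses the gap between the mean and the median of a two-valued perturbation. The same gap underlies the factor-two lower bound of Chan, Diakonikolas, Servedio and Sun (2014).

**Proof.** *The classes.* For $j\ge1$ let $p_j=2^{-j}$. For $1\le k<\infty$, let $e_{j,k}(x)$ indicate that the $k$-th digit of $x\in[0,1)$ in base $2^j$ is zero. Put $e_{j,0}=0$ and $e_{j,\infty}=p_j$. Define densities
$$\phi_{j,k}(x)=e_{j,k}(x)I_{[0,1)}(x)+\big(1-e_{j,k}(x-1)\big)I_{[1,2)}(x).$$
For finite $k$, this is the indicator of a set of measure one. By the independence of digits, for $k\ne k'$,
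$$\|\phi_{j,k}-\phi_{j,k'}\|=\begin{cases}2p_j&\text{if }k=0\text{ or }k'=0,\\4p_j(1-p_j)&\text{otherwise.}\end{cases}\tag{3}$$
Both values are at least $2p_j$. For $\mathbf k=(k_1,k_2,\dots)$ put
$$f_{\mathbf k}(x)=\sum_{j\ge1}2^{-j}\phi_{j,k_j}(x-4j).$$

Let $T$ consist of the $f_{\mathbf k}$ with all $k_j$ finite. It is closed, because by (3) each coordinate is eventually constant along a Cauchy sequence.

Let $V$ consist of the $f_{\mathbf k}$ with $\mathbf k=(k_1,\dots,k_{j-1},\infty,\infty,\dots)$ for some $j\ge1$ and finite $k_1,\dots,k_{j-1}$. We call $j$ the level of such a density. By (3), every point of $V$ is isolated in $V$. So $V$ is open in its closure, and is a $G_\delta$. Being countable, it is an s-$F_\sigma$.

*A chain property.* Suppose that each $v\in V$ is given an s-closed set $N(v)$ that is an s-neighbourhood of $v$. We claim that there is a sequence $\mathbf k$ of positive integers such that
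$$f_{\mathbf k}\in N(v_j)\ \text{ for all }j,\qquad\text{where }v_j=f_{(k_1,\dots,k_{j-1},\infty,\infty,\dots)}.\tag{4}$$
Indeed, $v_{j+1}\to v_j$ weakly as $k_j\to\infty$. The convergence also holds in the sampling topology, since all these densities are bounded by one. So we can choose $k_j$ inductively to put $v_{j+1}$ in the s-interior of each of $N(v_1),\dots,N(v_j)$. Then $v_j\to f_{\mathbf k}$ in $L_1$, and (4) follows.

*Part B.* Suppose that $\psi_n$ is a consistent test, with the value one indicating $V$. For $v$ of level $j$, choose $n\ge j$ with $\mathsf E_v\psi_n>1/2$, and let $N(v)=\{u:\mathsf E_u\psi_n\ge1/2\}$. Then (4) gives an $f\notin V$ with $\mathsf E_f\psi_n\ge1/2$ infinitely often, a contradiction.

*The special estimate.* If $4^j\le n^{3/4}$, let $\hat k_j$ be the least $k\in\{1,\dots,n\}$ such that $\phi_{j,k}(X_i-4j)=1$ for all observations in $[4j,4j+2)$. If there is no such $k$, or if $4^j>n^{3/4}$, let $\hat k_j=0$. Put $t_n=f_{\hat{\mathbf k}}$.

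Let $f=f_{\mathbf k}\in T$. By (3), a given $k\ne k_j$ passes the check with probability at most $\exp(-n4^{-j})$. So for $4^j\le n^{3/4}$, except with probability at most $n\exp(-n4^{-j})$, we have $\hat k_j=k_j$ if $k_j\le n$ and $\hat k_j=0$ otherwise. Any fixed number of coordinates is thus recovered with exponentially small probability of error, which shows that $t_n$ is regular. With $U_n=\{j:k_j>n\}$ and $S_n=\sum_{j\in U_n}4^{-j}$, we also obtain
$$R(t_n,f)\le2S_n+O(n^{-3/4}),\quad\text{uniformly on }T.\tag{5}$$

*The kernel estimate.* For $h<1$, Jensen's inequality gives
$$R(g_n,f)\ge\|f-K_h*f\|=\sum_j2^{-j}\|\phi_{j,k_j}-K_h*\phi_{j,k_j}\|.$$
For $j\in U_n$, the function $\xi=\phi_{j,k_j}-\phi_{j,\infty}$ integrates to zero on each cell of a grid of mesh at most $2^{-n}$. Hence $\|K_h*\xi\|\le\omega_n\|\xi\|$, where
$$\omega_n=\sup_{|y|\le2^{-n}/h}\|K(\cdot-y)-K\|\to0.$$
Also $\|\phi_{j,\infty}-K_h*\phi_{j,\infty}\|\le2h$, because $\phi_{j,\infty}$ has total variation at most two. The $j$-th term of the sum is therefore at least $2^{-j}\{4p_j(1-p_j)(1-\omega_n)-2h\}$. Every fixed $j$ eventually leaves $U_n$, so these terms add up to at least $(4-o(1))S_n-o(h)$.

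The function $\phi_{1,k_1}$ is the indicator of a finite union of intervals. For small $h$, smoothing moves mass at least $h\int|y|K(y)\,dy$ out of that union. So the term $j=1$ absorbs the $o(h)$, and $R(g_n,f)\ge(4-o(1))S_n$. With (5) and (K3), this proves the first assertion of part A.

*The lower bound.* Let $f_n$ be consistent off $T$, and hence on $V$. For $v\in V$ of level $j$, choose $n=n(v)\ge\max(64^j,k_1,\dots,k_{j-1})$ with $R(f_n,v)<8^{-j}$. Put $N(v)=\{u:\mathsf E_u\|f_n-v\|\le8^{-j}\}$, and take $f=f_{\mathbf k}$ from (4). Let $s_j=\sum_{i\ge j}4^{-i}$. At $n=n(v_j)$, as $j\to\infty$,
$$R(f_n,f)\ge\|f-v_j\|-8^{-j}=(4-o(1))s_j.$$
On the other hand, (5) gives $R(t_n,f)+n^{-1/2}\le(2+o(1))s_j$. ■

## 5. A case study: Normal mixtures

Let $d=1$. A finite mixture of distinct normal densities with positive weights determines its number of components, or order (Teicher, 1963). For a nonempty set $S$ of positive integers, let $T_S$ be the class of mixtures whose order is in $S$.

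**Theorem 5. Normal mixtures.**

A. *The statements of Theorem 1 hold for $T_S$ if and only if $S$ is finite.*

B. *If $S$ is infinite, no estimate satisfies both $R(f_n,f)=o(R(g_n,f))$ on $T_S$ and $R(f_n,f)\sim R(g_n,f)$ off $T_S$.*

C. *Theorem 3 applies to the mixtures of order at most $k$, and to the class of all centred normal scale mixtures.*

**Proof.** Suppose that mixtures of order at most $k$ converge weakly to a density. Pass to a subsequence along which the weights converge. A component with positive limiting weight has bounded parameters, by tightness. Its variance stays away from zero, since the limit has no atoms. So the limit is a mixture of order at most $k$, and this class is weakly closed.

Next let $Z$ be standard normal, and let $\sigma_i>0$ be random and independent of $Z$. If $\sigma_iZ$ converges in distribution to a variable with a density, then $(\sigma_i)$ is tight and its limit laws have no atom at zero. So the scale mixtures are weakly closed too. This proves part C.

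For finite $S$, the class $T_S$ is a finite union of differences of weakly closed sets. Since weak convergence is metrizable, $T_S$ and its complement are weak $F_\sigma$ sets, and condition A of Theorem 1 holds.

For infinite $S$, the class $T_S$ is dense in $\mathcal D$. Indeed, finite mixtures are dense, and their order can be raised by adding components of small weight. The complement is dense as well, since it contains the densities of compact support. By Baire's theorem, the two sets are not both $F_\sigma$. This completes part A. Part B follows from Lemma 2 applied to $R(g_n,f)-2R(f_n,f)$. ■

## 6. Appendix: The proof that C implies A in Theorem 1

Assume statement C. We prove first that $T$ is an $F_\sigma$ and a $G_\delta$, and then that it is an s-$F_\sigma$.

### 6.1. A family of special estimates

**Lemma 4.** *Let $\theta_n\in[0,1]$ be statistics with $\mathsf P_f(\theta_n>\delta)=O(\varepsilon_n)$ for all $f\in T$ and $\delta>0$. There is a regular estimate $t_n$ with values in $T$ such that, for every $a$ in the closure of $T$,*
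$$\|a-g_n\|\le\theta_n\quad\Longrightarrow\quad\|t_n-g_n\|\ge\tfrac12\|a-g_n\|.\tag{6}$$

**Proof.** Let $(e_i)$ be a dense sequence in $T$. Call $i$ eligible if
$$\|e_i-g_n\|<\operatorname{dist}(g_n,T)+\theta_n+1/n.$$
Let $L$ be the supremum of $\|e_i-g_n\|$ over eligible $i$, and let $t_n$ be the first eligible $e_i$ with $\|e_i-g_n\|\ge L/2$. If $\|a-g_n\|\le\theta_n$, all $e_i$ close enough to $a$ are eligible, and (6) follows. For $f\in T$ we have $\|t_n-f\|\le2\|g_n-f\|+\theta_n+1/n$, so $t_n$ is regular by (K1). ■

### 6.2. The norm topology

We use a classical theorem (Kuratowski, 1966, §§12 and 34). If a subset of a complete separable metric space is not both an $F_\sigma$ and a $G_\delta$, then there is a nonempty closed set in which the subset and its complement are both dense.

Suppose that $P_0$ is such a set for $T$. We first replace it by a compact one. Let $Q_1$ consist of one point of $P_0$. Obtain $Q_{j+1}$ from $Q_j$ by adding, for each $u\in Q_j$, a point $u'\in P_0$ with $\|u-u'\|\le2^{-j}$ such that exactly one of $u,u'$ is in $T$. The closure $P$ of $\bigcup Q_j$ is totally bounded, hence compact. Both $P\cap T$ and $P\setminus T$ are dense in $P$. In particular, $P$ has no isolated points and lies in the closure of $T$.

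For $0<\theta\le1$, cover $P$ by finitely many nonempty relatively open sets of diameter at most $\theta/2$, and pick two distinct points in each. Let $c(\theta)>0$ be half the smallest distance within a pair. Then each $f\in P$ has an $a\in P$ with
$$c(\theta)\le\|a-f\|\le\theta/2.$$
By (K2), we can choose numbers $\theta_n\to0$ so slowly that $\sup_{f\in P}R(g_n,f)=o(c(\theta_n))$. Take $t_n$ from Lemma 4.

For $f\in P$, the event $\|g_n-f\|\le c(\theta_n)/5$ has probability tending to one. On it, $4c(\theta_n)/5\le\|a-g_n\|\le\theta_n$, so (6) gives $\|t_n-f\|\ge c(\theta_n)/5$. Thus $R(t_n,f)/R(g_n,f)\to\infty$ on $P$. If $f_n$ is asymptotically optimal for $t_n$, the functions $R(f_n,f)-2R(g_n,f)$ contradict Lemma 2 on $P$. Hence $T$ is an $F_\sigma$ and a $G_\delta$.

### 6.3. Sequences in the sampling topology

We cannot assume that s-closures are reached by convergent sequences. The following substitute adapts the proof of Kaplansky's theorem on weak closures (see Floret, 1980).

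**Lemma 5.** *If $v$ is in the s-closure of $E\subseteq\mathcal D$, there is a sequence in $E$ that converges weakly to $v$ and has $v$ as an s-cluster point.*

**Proof.** Let $E_i$ be the part of $E$ at Prokhorov distance less than $1/i$ from $v$. Then $v$ is in the s-closure of $E_i$. Let $\Phi_i$ be the set of $i$-tuples from the unit ball of $L_\infty((\mathbb R^d)^i)$. It is weak\* compact. For $u\in E_i$, the set
$$\{(\varphi_1,\dots,\varphi_i)\in\Phi_i:\ |\mathsf E_u\varphi_l-\mathsf E_v\varphi_l|<1/i\text{ for all }l\le i\}$$
is weak\* open. These sets cover $\Phi_i$, because $v$ is in the s-closure of $E_i$. Choose a finite $E_i'\subseteq E_i$ that yields a subcover.

List the elements of $E_1',E_2',\dots$ in turn. This sequence converges weakly to $v$, and each basic s-neighbourhood of $v$ meets $E_i'$ for all large $i$. ■

### 6.4. A tree of densities outside $T$

Suppose from now on that $T$ is not an s-$F_\sigma$. The next construction is modelled on the proof of Hurewicz's theorem (see Kechris, 1995, §21).

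Call a set *small* if it is covered by countably many s-closed subsets of $T$. Since $T$ is an $F_\sigma$ and is not small, it has a closed subset that is not small. Remove from that subset all its small relatively open parts. By the Lindelöf property, their union is small. What remains is a nonempty closed set $F\subseteq T$ in which no nonempty relatively open set is small. Points of $T$ are small, so $F$ has no isolated points.

A *node of level $j$* is a quadruple $(c,a,r,v)$ such that:

* $c,a\in F$, and $0<\|a-c\|=20r\le2^{-j}$;
* $v\notin T$, and $v$ is in the s-closure of $F\cap B(c,r/2)$.

Every $c\in F$ is the centre of nodes of any level, with $r$ arbitrarily small. The point $a$ exists because $c$ is not isolated. The point $v$ exists because $F\cap B(c,r/2)$ would otherwise be small. Since closed balls are s-closed, $\|v-c\|\le r/2$.

Start with one node of level one. Given a node $(c,a,r,v)$ of level $j$, apply Lemma 5 to $v$ and $F\cap B(c,r/2)$, obtaining a sequence $(c_k)$. Give the node children $(c_k,a_k,r_k,v_k)$ of level $j+1$, with $r_k\le r/(2k)$. Then $B(c_k,r_k)\subseteq B(c,r)$. Since $\|v_k-c_k\|\to0$, (1) shows that
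$$v\text{ is an s-cluster point of }(v_k).\tag{7}$$

Let $V_j$ be the set of the points $v$ of all nodes of level at most $j$. We claim that $V_j$ is weakly compact. Any sequence of such nodes has a subsequence that is either constant, or descends from one fixed node through children whose indices $k$ tend to infinity. In the second case, its points lie in the balls $B(c_k,r_k)$, and so converge weakly to the point $v$ of the fixed node. This proves the claim.

Thus $V_j$ is s-closed and disjoint from $T$. Let $\psi_{n,j}$ be its test from Lemma 1, and put
$$\theta_n=\sup_j2^{1-j}\psi_{n,j}.$$
The event $\theta_n>\delta$ involves only finitely many tests, so it has probability $O(\varepsilon_n)$ for each $f\in T$. Let $t_n$ be the regular estimate given by Lemma 4.

Suppose that the data have the density $v$ of a node of level $j$. Then $19r<\|a-v\|<21r$ and $\|g_n-v\|\to0$ in probability. Also $\theta_n\ge2^{1-j}\ge40r$ with probability tending to one. By (6),
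$$\liminf_{n\to\infty}\mathsf E_v\|t_n-v\|>9r.\tag{8}$$

### 6.5. End of the proof

By statement C, some $f_n$ is asymptotically optimal for $t_n$. In particular, it is consistent at the point $v$ of every node.

We choose a branch of the tree. Its node of level $j$ is now written $(c_j,a_j,r_j,v_j)$. Given this node, (8) and consistency provide an $n_j\ge j$ with $\varepsilon_{n_j}\le r_j/j$ such that $v_j$ belongs to the s-open set
$$O_j=\{u:\ \mathsf E_u\|f_{n_j}-v_j\|<r_j,\ \ \mathsf E_u\|t_{n_j}-v_j\|>9r_j\}.$$
By induction, $v_j\in O_1\cap\dots\cap O_j$. By (7), we can choose a child whose point $v_{j+1}$ lies in this intersection.

The balls $B(c_j,r_j)$ are nested, their radii tend to zero, and their centres lie in the closed set $F$. They therefore shrink to a density $f\in F\subseteq T$, with $\|f-v_j\|\le2r_j$. Since $v_i\in O_j$ for all $i\ge j$ and $v_i\to f$, the inequalities defining $O_j$ hold at $f$ in non-strict form. Consequently,
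$$R(f_{n_j},f)\le3r_j,\qquad R(t_{n_j},f)\ge7r_j,\qquad\varepsilon_{n_j}=o(r_j).$$
This contradicts asymptotic optimality at $f\in T$. Hence $T$ is an s-$F_\sigma$, and Theorem 1 is proved. ■

## References

Boeken, P., Skapinakis, E., Genin, K., and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Bousquet, O., Kane, D., and Moran, S. (2019). The optimal approximation factor in density estimation. *Conference on Learning Theory*; arXiv:1902.05876.

Chan, S.-O., Diakonikolas, I., Servedio, R. A., and Sun, X. (2014). Near-optimal density estimation in near-linear time using variable-width histograms. *Advances in Neural Information Processing Systems* **27**.

Dembo, A., and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22**, 106–117.

Devroye, L. (1988). The kernel estimate is relatively stable. *Probab. Theory Related Fields* **77**, 521–536.

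Devroye, L. (1989). Nonparametric density estimates with improved performance on given sets of densities. *Statistics* **20**, 357–376.

Devroye, L., and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

Devroye, L., and Lugosi, G. (2002). Almost sure classification of densities. *J. Nonparametr. Statist.* **14**, 675–698.

Ermakov, M. (2017). On consistent hypothesis testing. *J. Math. Sci.* **225**; arXiv:1403.6296.

Floret, K. (1980). *Weakly Compact Sets.* Lecture Notes in Mathematics 801, Springer, Berlin.

Kechris, A. S. (1995). *Classical Descriptive Set Theory.* Springer, New York.

Kuratowski, K. (1966). *Topology*, Vol. I. Academic Press, New York.

Le Cam, L., and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31**, 140–150.

Mazo, G., and Portier, F. (2021). Parametric versus nonparametric: the fitness coefficient. *Scand. J. Statist.* **48**; arXiv:1806.05830.

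Olkin, I., and Spiegelman, C. H. (1987). A semiparametric approach to density estimation. *J. Amer. Statist. Assoc.* **82**, 858–865.

Ramdas, A. (2026). A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.

Rigollet, P., and Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16**, 260–280.

Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* **34**, 1265–1269.

Yang, Y. (2000). Mixing strategies for density estimation. *Ann. Statist.* **28**, 75–87.
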